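# Test-time Verification under Wasserstein Coverage: Polynomial Sampling in Gaussian Seed Space & the Need for Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of test-time verification usually constrains a sampler through its likelihood ratio to the generator. Mukherjee et al. (2025) left open the cases of difference-based coverage and general rewards. We treat both for generators driven by a standard Gaussian seed, measuring coverage by the 2-Wasserstein distance between seed laws. For every measurable black-box reward in $[0,1]$, the output law of our sampler lies in the Wasserstein ball of radius $\rho$. Its expected reward is at most $\varepsilon$ below that of any policy in the ball whose $\chi^2$-divergence is at most $\beta-1$. It makes $\mathrm{poly}(\beta/\varepsilon)$ verifier calls, whatever the dimension and the radius. The $\chi^2$ bound restricts only the competing policies, and the polynomial has a very large degree. We also prove two worst-case lower bounds. Every sampler needs $\Omega(\beta/\varepsilon)$ calls for $\beta\ge2$ and small $\varepsilon$. A sampler that fixes its proposals in advance and returns one of them, as rejection sampling and best-of-$N$ do, needs $\exp(\Omega(\varepsilon^{-1/6}))$ calls when $\beta=\varepsilon^{-5}$.

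## 1 Motivations & Contributions

Test-time verification improves a generator by drawing several responses and using a verifier to choose among them. A *coverage constraint* keeps the resulting policy close to the generator. Mukherjee, Bullo, Basu and Gündüz (2025) viewed this as a transport problem. For binary verifiers and a $\chi^2$ constraint, they computed the optimal policy and showed that independent proposals suffice to sample it. They closed by asking about difference-based coverage and general reward models.

A ratio constraint charges the same amount for a small correction as for an unrelated response. A Wasserstein constraint charges for the distance moved, but it creates a computational obstacle. The standard approach moves each sample $x$ to a maximizer of $r(z)-\lambda|x-z|^2$ (Blanchet & Murthy, 2019; Moitra et al., 2026). For a black-box verifier $r$, this is a discontinuous global optimization problem in high dimension. The efficient algorithms we know of assume structure in the reward, such as concavity of this objective (Appendix A). We therefore ask:

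> *Can a sampler compete with every well-covered policy in a Wasserstein ball, for an arbitrary verifier, using polynomially many calls?*

For Gaussian seeds, the answer is yes. Our contributions are the following.

**I. Framework.** We give each candidate response a computable *price*, derived from an importance-sampling estimate. The average price certifies the Wasserstein constraint without constructing a transport map (Lemma 2.2). Some ratio bound on the competing policies is unavoidable (Theorem 2.1).

**II. Geometry of covered transport.** Suppose an optimal plan sends a Gaussian seed $X$ to an accepted seed $Y$, and the law of $Y$ has bounded $\chi^2$-divergence. A small perturbation of $X$ may be accepted with only exponentially small probability. We show that, for most pairs and at each of our noise levels, one Gaussian located at $Y$ captures enough of this rare event to certify the cost $|X-Y|^2$ (Theorem 2.3). No regularity is needed, and the bound is dimension-free.

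**III. Algorithms and their properties.** *Annealed transport search* (ATS) follows this unknown Gaussian from coarse to fine noise. It meets the Wasserstein constraint exactly and is $\varepsilon$-optimal against the covered policies. It uses $\mathrm{poly}(\beta/\varepsilon)$ calls in logarithmically many batches (Theorem 3.2). Samplers that select among proposals fixed in advance can require exponentially more (Theorem 3.3).

## 2 Formulation: Wasserstein Coverage as a Pricing Problem

Fix a prompt. The generator is a deterministic function of a seed with law $\mu=N(0,I_d)$. This describes diffusion and flow models, and also a language model whose token draws are computed from Gaussian variables. Composing the generator with the verifier gives a Borel function $r:\mathbb R^d\to[0,1]$. A *call* evaluates $r$ at one seed. We assume exact real arithmetic and exact Gaussian and uniform draws.

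**Coverage and sub-optimality.** Let $W^2(\mu,\nu)$ be the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$. Define
$$\Pi(\beta,\rho)\triangleq\Big\{\nu:\ \int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le\beta,\quad W(\mu,\nu)\le\rho\Big\}.$$
The first condition is the coverage constraint of Huang et al. (2025) and Mukherjee et al. (2025). A sampler $\mathfrak A$ with output law $\nu_{\mathfrak A}$ is **$(\beta,\rho,\varepsilon)$-optimal** if, for every $r$,
$$W(\mu,\nu_{\mathfrak A})\le\rho\qquad\text{and}\qquad \mathrm{SubOpt}(\mathfrak A)\triangleq\sup_{\nu\in\Pi(\beta,\rho)}\int r\,d\nu-\int r\,d\nu_{\mathfrak A}\le\varepsilon .$$
The output need not satisfy the ratio bound. That bound excludes competitors whose reward lies on sets too small to find.

**Theorem 2.1 (Necessity of Ratio Coverage).** *Let $d\ge1$, $\rho>0$, $\beta\ge2$ and $0<\varepsilon\le1/4$. If a $(\beta,\rho,\varepsilon)$-optimal sampler makes at most $N$ calls, then $N+1\ge 3(\beta-1)/(16\varepsilon)$. In particular, no finite budget competes with the whole Wasserstein ball.*

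**Prices.** For $a>0$, put
$$c=\frac a{\sqrt{1+a^2}},\qquad \sigma=\frac1{\sqrt{1+a^2}},\qquad t=1-c,\qquad P(x,\cdot)=N(cx,\sigma^2I_d).$$
The kernel $P$ perturbs a seed and preserves $\mu$. Since $\sigma^2=t(1+c)$,
$$\frac1{2(1+a^2)}\le t\le\frac1{2a^2}.\tag{1}$$

We use $-4t\log P(x,S)$ as a proxy for the squared distance from $x$ to a set $S$. Call Borel functions $\varphi:\mathbb R^d\to[-\infty,\infty)$ and $\psi:\mathbb R^d\to(-\infty,\infty]$ a *dual pair* if $\varphi(x)-\psi(z)\le|x-z|^2$ for all $x,z$. Dual pairs determine $W^2$, so the next lemma says that the proxy can be charged safely as a transport cost.

**Lemma 2.2 (Price Certificate).** *Let $X\sim\mu$. Suppose a random seed $Z$ and weight $\hat s\ge0$ satisfy $\mathbb E[\hat s\,F(X,Z)]\le\iint F(x,z)P(x,dz)\mu(dx)$ for all Borel $F\ge0$. Then, for every bounded dual pair and every $B>0$,*
$$\mathbb E\big(\varphi(X)-\psi(Z)-4t\log(B/\hat s)\big)_+\le 4t/B .$$

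**Noise levels.** Let $T$ be the smallest power of two with $T\ge C_0\beta/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. By Talagrand's inequality, the ratio bound implies $W^2(\mu,\nu)\le2\log\beta\le T$. Replacing $\rho$ by $\min(\rho,\sqrt T)$ therefore leaves $\Pi(\beta,\rho)$ unchanged, and we assume $\rho^2\le T$. Set
$$a_j=\frac{2^j}{\rho\sqrt T},\qquad j=0,\dots,K,\qquad K=2\log_2T,$$
with corresponding $c_j,\sigma_j,t_j,P_j$.

The *overlap* of two finite measures is $\mathrm{Ov}(\kappa,\kappa')\triangleq\int\min(d\kappa,d\kappa')$. We write $\gamma_b$ for $N(b,I)$ and for its density, in any dimension.

**Theorem 2.3 (Overlap at Every Level).** *Let $\nu\in\Pi(\beta,\rho)$, let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$, and let $S_0,\dots,S_{T-1}$ be Borel sets. With probability at least $1-3/T$, we have $|X-Y|^2\le T\rho^2$ and*
$$\mathrm{Ov}\Big(e^{|X-Y|^2/(4t_j)}\,\mathbf 1_{S_i}P_j(X,\cdot),\ P_j(Y,\cdot)\Big)\ge T^{-21}$$
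*for every $j\le K$ and every $i$ such that $Y\in S_i$.*

**Interpreting the results.** The theorem implies $-4t_j\log P_j(X,S_i)\le|X-Y|^2+84t_j\log T$. At fine noise, the proxy thus exceeds the competitor's cost by very little. The theorem also identifies a proposal, $P_j(Y,\cdot)$, from which polynomially many samples certify this price. The algorithm must find such a proposal without knowing $Y$.

## 3 Algorithms & Analyses: Adaptive and Non-adaptive Sampling

We compare two protocols.

- **Adaptive protocol:** the seeds queried may depend on earlier answers.
- **Non-adaptive protocol:** the sampler draws a sequence of seeds, with any joint law, before seeing an answer. It queries them in order, stops when it chooses, and returns a queried seed.

The second protocol contains both the sequential and the batched protocols of Mukherjee et al. (2025). It also contains best-of-$N$ among perturbations of one seed.

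### 3.1 Adaptive Sampling Algorithm: ATS

Write a perturbed seed as $c_jX+\sigma_j\zeta$. In the variable $\zeta$, the law $P_j(X,\cdot)$ is $\gamma_0$, and $P_j(Y,\cdot)$ is $\gamma_{b_j}$ with $b_j=a_j(Y-X)$. The unknown center starts in the unit ball and doubles at each level.

Doubling an estimate also doubles its error. The following lemma reduces the error again, and it tolerates arbitrary behavior of the remaining mass.

**Lemma 3.1 (Center Recovery).** *Let $\pi$ be a probability measure dominated by a multiple of a finite mixture of identity-covariance Gaussians. Suppose $\mathrm{Ov}(\pi,\gamma_b)\ge\alpha>0$. Draw independent $\theta\sim\pi$, $\xi\sim\gamma_0$ and $\tau\sim\mathrm{Unif}(0,\frac12)$, and put*
$$V=\tau\theta+\sqrt{\tau(1-\tau)}\,\xi,\qquad u=\frac{\mathbb E[\theta\mid\tau,V]-V}{1-\tau}.$$
*Then $|u-b|^2\le48\log(4/\alpha)$ with probability at least $\alpha/8$.*

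**Annealed transport search (Appendix B).** ATS keeps a list of centers and proposes from their Gaussian mixture. At each level it records one priced candidate, then renews the list using Lemma 3.1. It works in a random subspace, which removes $d$ from the number of calls. A final linear program selects among the candidates subject to the price budget.

The analysis has two cases at each level. If the reachable accepted mass is large, the current candidate is already cheap enough. Otherwise, the competitor's Gaussian accounts for an inverse-polynomial fraction of that mass, and the new list contains a point near its center.

**Theorem 3.2 (Complexity and Sub-optimality of ATS).** *For all $d\ge1$, $\beta\ge1$, $\rho>0$ and $\varepsilon\in(0,1)$, ATS is $(\beta,\rho,\varepsilon)$-optimal. For an absolute constant $C$, every run makes at most $(2\beta/\varepsilon)^C$ calls, in $O(\log(2\beta/\varepsilon))$ batches, and at most $d\,(2\beta/\varepsilon)^C$ other operations.*

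### 3.2 Non-adaptive Sampling: An Exponential Lower Bound

**Theorem 3.3 (Complexity of Non-adaptive Sampling).** *For every sufficiently small $\varepsilon$, there are $d=\Theta(\varepsilon^{-1/6})$ and $\rho=\Theta(1)$ with the following property. Every non-adaptive $(\varepsilon^{-5},\rho,\varepsilon)$-optimal sampler makes $\exp(\Omega(\varepsilon^{-1/6}))$ calls in expectation on some binary verifier. This holds even if the sampler is told the pass rate $\int r\,d\mu$.*

**Interpreting the results.** Under ratio coverage, a binary verifier's pass rate determines the optimal likelihood ratios, and rejection sampling attains them. Under Wasserstein coverage, the optimum also depends on how the accepted regions are placed relative to one another. Fixed proposals cannot detect this efficiently. ATS solves the same instances with $\mathrm{poly}(1/\varepsilon)$ calls.

## 4 Discussions and Future Works

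In Gaussian seed space, ratio coverage of the competitor is enough to make Wasserstein-constrained reward maximization polynomial. No structure in the reward is needed. Both the coverage assumption and the adaptive choice of proposals are essential, in the sense of Theorems 2.1 and 3.3.

Three limitations remain. First, our proof gives a polynomial of degree about $4\cdot10^4$. It establishes tractability and does not give a practical method. Second, ATS controls the law of its output. It does not return a point close to a given seed.

Third, the guarantee concerns the verifier's reward $r$. If the true reward differs from $r$ by an $L$-Lipschitz function of the seed, the true sub-optimality is at most $\varepsilon+2L\rho$, since any two policies in the ball are within distance $2\rho$. A guarantee in terms of false-positive rates would call for a ratio bound on the output, which we do not prove.

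# Appendix

## A Literature Review

**Wasserstein alignment.** The closest work is Moitra et al. (2026), who reduce Wasserstein alignment to a proximal oracle and solve it for structured rewards. Sinha et al. (2018) treat smooth losses when the transport penalty makes the proximal problem concave. These works allow general reference laws and impose no ratio bound on competitors. We need a Gaussian reference and covered competitors, and we allow every bounded measurable reward. Search over seeds is used in practice by Ma et al. (2025) and Kim et al. (2026).

**Transport and sampling with oracles.** Beigi et al. (2025) move a given Gaussian sample into a set of mass $s$ in time $\mathrm{poly}(d/s)$. They attain the Knothe–Rosenblatt cost, and hence Talagrand's worst-case bound, which can greatly exceed the optimum for a given set.

Our prices are a form of the entropic relaxation in J. Wang et al. (2021), whose optimizer is a Gibbs law. Sampling a Gaussian tilted by an $L$-Lipschitz log-weight takes $\Theta(Le^{L^2/8})$ queries in the worst case (Vence-Nogueira, 2026). ATS avoids sampling the full Gibbs law and finds only enough mass to match a covered competitor.

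**Techniques.** Lemma 2.2 rests on Maurey's (1991) inequality. Inequality (4) is in the spirit of F.-Y. Wang's (1997) Harnack inequality and of the comparison of entropic and quadratic costs by Baradat & Monsaingeon (2020). The localization of entropic plans in Carlier et al. (2023) suggested Theorem 2.3.

The estimator in Lemma 3.1 is Föllmer's (1985) drift, which Eldan (2018) used for mixture decompositions. Keeping a list of centers follows list-decodable learning (Charikar et al., 2017). Refitting proposals follows the cross-entropy method (Rubinstein, 1999), with the mixture weights of Veach & Guibas (1995).

## B Algorithm Pseudo-codes

Set $k=T^{100}$, $H=T^{6500}$, $n=H^2$ and $S_i=\{r\ge i/T\}$.

**Algorithm 1: ATS.**

1. Repeat independently $T^4$ times:
   - Draw an *anchor* $X\sim\mu$ and a $d\times k$ matrix $G$ of independent standard normals.
   - Record $X$ as a candidate of price $0$.
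   - Run Search$(X,G,S_i,D)$ for each $0\le i<T$ and each $D\in\{\rho^2/T,\,2\rho^2/T,\dots,T\rho^2\}$.
2. Choose a distribution over the candidates of each anchor. Maximize the average expected reward subject to average expected price at most $(1-2/T)\rho^2$.
3. Pick a uniform anchor and return a candidate drawn from its distribution.

**Algorithm 2: Search$(X,G,S,D)$.** Start with the list $\{0\}$. For $j=0,\dots,K$:

1. Let $q$ be the average of $\gamma_b$ over the list. For $\theta\in\mathbb R^k$, define
$$z_j(\theta)=c_jX+\sigma_j\frac{G\theta}{|\theta|},\qquad w(\theta)=\mathbf 1\{z_j(\theta)\in S\}\frac{\gamma_0(\theta)}{q(\theta)},\qquad p(\theta)=1\wedge\frac{e^{D/(4t_j)}w(\theta)}H .$$
2. Draw $\theta_1,\dots,\theta_n$ independently from $q$, and put $\hat s=\frac1n\sum_lw(\theta_l)$. If $\hat s>0$, choose $l$ with probability proportional to $w(\theta_l)$. Record the candidate $z_j(\theta_l)$ with price $(4t_j\log(T^6/\hat s))_+$.
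3. Form the next list from $T^{31}$ independent trials:
   - Propose from $q$, accepting with probability $p$, until some $\theta$ is accepted. Draw $\tau$ and $V$ from $\theta$ as in Lemma 3.1.
   - Obtain $n$ accepted points by the same rule, with proposals from $q(\cdot\mid\tau,V)$. Let $\bar\theta$ be their mean.
   - Project $(\bar\theta-V)/(1-\tau)$ onto the centered ball of radius $2^j$, double it, and enter it in the list.
   - If any of the $n+1$ acceptance loops needs more than $H^4$ proposals, stop the trial and enter $0$.

Here $q(\cdot\mid\tau,V)$ is the posterior of $\theta$ under the prior $q$. It is the mixture of the laws $N(V+(1-\tau)b,(1-\tau)I)$ with weights proportional to $e^{\langle b,V\rangle-\tau|b|^2/2}$.

## C Auxiliary Facts

- **(F1) Kantorovich duality** (Villani, 2009, Theorem 5.10). $W^2(\mu,\nu)$ is the supremum of $\int\varphi\,d\mu-\int\psi\,d\nu$ over bounded dual pairs. If $\nu$ has a finite second moment, some dual pair satisfies $\varphi(X)-\psi(Y)=|X-Y|^2$ almost surely under an optimal coupling.
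- **(F2)** (Maurey, 1991). Every dual pair satisfies $\int e^{\varphi/4}d\mu\int e^{-\psi/4}d\mu\le1$.
- **(F3)** (Talagrand, 1996). $W^2(\mu,\nu)\le2\,\mathrm{KL}(\nu\|\mu)$. By Jensen's inequality, the right side is at most $2\log\int(d\nu/d\mu)^2d\mu$.
- **(F4)** (Gebelein, 1941). If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, and $F,F'$ take values in $[0,1]$, then $|\mathrm{Cov}(F(\xi),F'(\xi'))|\le|\varrho|$.
- **(F5)** The geometric mean of the densities of $N(x,vI)$ and $N(y,vI)$ is $e^{-|x-y|^2/(8v)}$ times the density of $N(\frac{x+y}2,vI)$.

## D Necessity of Ratio Coverage (Proof of Theorem 2.1)

Let $s=16\varepsilon^2/(\beta-1)$, let $\Phi$ be the normal distribution function, and let $U$ be uniform on $[0,1]$. For an integer $m$, take $r=\mathbf 1_S$ with
$$S=\{x:\ (m\Phi(x_1)+U)\bmod 1<s\}.$$
The policy $\nu=(1-4\varepsilon)\mu+4\varepsilon\,\mu(\cdot\mid S)$ has reward at least $4\varepsilon$. Its $\chi^2$-divergence is $16\varepsilon^2(1-s)/s\le\beta-1$.

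Both $\mu$ and $\nu$ give mass $1/m$ to each of the $m$ quantile intervals of $x_1$. Couple them within these intervals, leaving the other coordinates fixed. For fixed $A$, the intervals meeting $[-A,A]$ shrink as $m\to\infty$. The others cost $O(s^{-1}\int_{|x_1|>A}x_1^2\,d\mu)$. Hence, for large $m$, we have $W(\mu,\nu)\le\rho$ for every $U$, and the sampler must earn at least $3\varepsilon$.

Now run the sampler with all answers equal to zero. Its queries and output are independent of $U$, and each lies in $S$ with probability $s$. The true run agrees with this one until one of those points lies in $S$. Its expected reward is thus at most $(N+1)s$, which gives $(N+1)s\ge3\varepsilon$. ∎

## E Price Certificate (Proof of Lemma 2.2)

The law $\mu(dx)P(x,dz)$ is that of $(\sqrt c\,\xi_0+\sqrt t\,\xi_1,\ \sqrt c\,\xi_0+\sqrt t\,\xi_2)$ for independent $\xi_i\sim\mu$. Given $\xi_0$, the functions $\varphi(\sqrt c\,\xi_0+\sqrt t\,\cdot)/t$ and $\psi(\sqrt c\,\xi_0+\sqrt t\,\cdot)/t$ form a dual pair. By (F2), every dual pair therefore satisfies
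$$\iint e^{(\varphi(x)-\psi(z))/(4t)}P(x,dz)\,\mu(dx)\le1.\tag{2}$$
Since $v_+\le4te^{v/(4t)}$, the expectation in the lemma is at most
$$\frac{4t}B\,\mathbb E\big[\hat s\,e^{(\varphi(X)-\psi(Z))/(4t)}\big]\le\frac{4t}B.\qquad∎$$

## F Overlap at Every Level (Proof of Theorem 2.3)

Take the dual pair from (F1) for $(X,Y)$. Fix $i,j$ and drop these subscripts. Let $Q(x,\cdot)=N(\sqrt c\,x,tI)$. This kernel is reversible for $\mu$, and $Q^2=P$. With $\eta=e^{-T^4}$, define
$$E_y=S\cap\{\psi\le\psi(y)\},\qquad \Lambda(y)=\mathbf 1_S(y)\int\frac{Q(y,dv)}{Q(v,E_y)+\eta},\qquad U(x)=\int e^{(\varphi(x)-\psi(z))/(4t)}P(x,dz).$$

**Exceptional pairs.** Fix $v$. The quantity $Q(v,E_y)$ is the distribution function of $\psi$ under $\mathbf 1_SQ(v,\cdot)$, evaluated at $\psi(y)$. Hence the set $\{y\in S:Q(v,E_y)\le u\}$ has $Q(v,\cdot)$-measure at most $u$. Reversibility gives
$$\int\Lambda\,d\mu=\int\mu(dv)\int_S\frac{Q(v,dy)}{Q(v,E_y)+\eta}\le\int_0^1\frac{du}{u+\eta}\le2T^4 .$$
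There are at most $T^2$ pairs $(i,j)$. The set on which some $\Lambda$ exceeds $T^9$ thus has $\mu$-measure at most $2T^{-3}$. By Cauchy–Schwarz, its $\nu$-measure is at most $\sqrt{2\beta T^{-3}}\le1/T$.

By (2), the probability that $U(X)>T^2$ at some level is at most $1/T$. Also $\mathbb P(|X-Y|^2>T\rho^2)\le1/T$. Fix a pair $(x,y)$ outside these three events, with $y\in S$ and $\varphi(x)-\psi(y)=|x-y|^2$. Put
$$\Delta=|x-y|^2,\qquad \bar x=\frac{x+y}2,\qquad \kappa=e^{\Delta/(4t)}\mathbf 1_{E_y}P(x,\cdot).$$

**An upper bound at $x$.** For $z\in E_y$ we have $\varphi(x)-\psi(z)\ge\Delta$. Consequently,
$$\kappa(\mathbb R^d)\le U(x)\le T^2.\tag{3}$$

**A lower bound at the midpoint.** We have $P(\bar x,E_y)+\eta=\int Q(\bar x,dv)\,(Q(v,E_y)+\eta)$. Cauchy–Schwarz and (F5) give
$$\big(P(\bar x,E_y)+\eta\big)\Lambda(y)\ge\Big(\int\sqrt{Q(\bar x,dv)\,Q(y,dv)}\Big)^2=e^{-c\Delta/(16t)}\ge e^{-\Delta/(16t)}.\tag{4}$$

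**Combining the bounds.** By (F5), (1) and (4),
$$A\triangleq\int\sqrt{d\kappa\;dP(y,\cdot)}=e^{\Delta/(8t)-a^2\Delta/8}P(\bar x,E_y)\ge e^{\Delta/(16t)}P(\bar x,E_y)\ge T^{-9}-\eta\,e^{\Delta/(16t)} .$$
Inequality (1) also gives $\Delta/t\le2(1+a^2)\Delta\le2T^2+2T^4$. Hence $A\ge T^{-9}/2$.

Finally, write a product of two densities as their minimum times their maximum. Cauchy–Schwarz and (3) yield $A^2\le\mathrm{Ov}(\kappa,P(y,\cdot))\,(1+T^2)$. The overlap is therefore at least $T^{-21}$. Enlarging $E_y$ to $S$ can only increase it. ∎

## G Center Recovery (Proof of Lemma 3.1)

Translating $\theta$ by a vector translates $u$ by the same vector, so assume $b=0$. Let $f=d\pi/d\gamma_0$, let $B$ be a Brownian motion under $\mathbb P$, and put $d\mathbb Q=f(B_1)\,d\mathbb P$. For fixed $\tau$, the pair $(B_1,B_\tau)$ under $\mathbb Q$ has the law of $(\theta,V)$.

The density martingale is $M_\tau=F_\tau(B_\tau)$, where $F_\tau(x)=\mathbb Ef(x+\sqrt{1-\tau}\,\xi)$. By the domination assumption, $F$ is finite, positive and smooth for $\tau\le\frac12$. Differentiating the Gaussian kernel gives
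$$u_\tau\triangleq\nabla\log F_\tau(B_\tau)=\frac{\mathbb E_{\mathbb Q}[B_1\mid B_\tau]-B_\tau}{1-\tau}.$$
Write $M=M_{1/2}$ and $\mathcal E=\int_0^{1/2}|u_\tau|^2d\tau$. By Itô's formula and Girsanov's theorem, $\log M=\int_0^{1/2}u\cdot d\tilde B+\mathcal E/2$ for a $\mathbb Q$-Brownian motion $\tilde B$. Therefore
$$\mathbb E_{\mathbb Q}\big[M^{-1/2}e^{\mathcal E/8}\big]=\mathbb E_{\mathbb Q}\exp\Big(-\tfrac12\int_0^{1/2}u\cdot d\tilde B-\tfrac18\mathcal E\Big)\le1.\tag{5}$$

Conditional Jensen gives $\mathbb E_{\mathbb P}\min(M,1)\ge\alpha$. Since $\mathbb P(M>2/\alpha)\le\alpha/2$, it follows that $\mathbb Q(M\le2/\alpha)\ge\alpha/2$. By (5),
$$\mathbb Q\big(M\le2/\alpha,\ \mathcal E>12\log(4/\alpha)\big)\le\sqrt{2/\alpha}\,(\alpha/4)^{3/2}\le\alpha/4 .$$
Thus $\mathcal E\le12\log(4/\alpha)$ with probability at least $\alpha/4$. On that event, at least half of the times $\tau\in(0,\frac12)$ satisfy $|u_\tau|^2\le48\log(4/\alpha)$. ∎

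## H Complexity and Sub-optimality of ATS (Proof of Theorem 3.2)

### H.1 Overlap in the random subspace

**Lemma H.1.** *Let $e\in\mathbb R^d$ be a unit vector, $0\le\ell\le T^2$ and $\lambda>0$. Suppose $\mathrm{Ov}(\lambda\mathbf 1_E\gamma_0,\gamma_{\ell e})\ge T^{-21}$. Put $g=G^\top e$, $b=\ell g/|g|$ and $E_G=\{\theta:G\theta/|\theta|\in E\}$. With probability at least $1-T^{-2}$ over $G$,*
$$\mathrm{Ov}(\lambda\mathbf 1_{E_G}\gamma_0,\gamma_b)\ge T^{-22}.$$

*Proof.* Let $f(u)=\min(\lambda,e^{\ell u-\ell^2/2})\,\mathbf 1\{|u|\le2T^2\}$. The cutoff removes at most $2e^{-T^4/2}$ from the assumed overlap, so
$$I_0\triangleq\int_Ef(\langle e,\zeta\rangle)\,\gamma_0(d\zeta)\ge T^{-21}/2.$$

Call a vector in $\mathbb R^k$ *regular* if its norm lies in $(1\pm T^{-5})\sqrt k$. A standard Gaussian vector fails this with probability $O(T^{10}/k)$. Condition on a regular $g$, and write $\Theta=\theta/|\theta|$.

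If $\theta$ is regular and $|\langle g,\Theta\rangle|\le2T^2$, then $\langle b,\theta\rangle=\ell\langle g,\Theta\rangle|\theta|/|g|$ is within $6/T$ of $\ell\langle g,\Theta\rangle$. So every regular $\theta$ satisfies
$$f(\langle g,\Theta\rangle)\,\gamma_0(\theta)\le2\min(\lambda\gamma_0(\theta),\gamma_b(\theta)).\tag{6}$$
The required overlap is therefore at least $I/2$, where
$$I=\int_{\theta\text{ regular}}\mathbf 1_E(G\Theta)\,f(\langle g,\Theta\rangle)\,\gamma_0(d\theta).$$

Write $G\Theta=\langle g,\Theta\rangle e+G_\perp\Theta$, where $G_\perp$ is independent of $g$. For each $\Theta$, the vector $G_\perp\Theta$ is standard Gaussian on $e^\perp$. Under $\gamma_0$, the norm $|\theta|$ is independent of $\Theta$, and $\langle g,\Theta\rangle$ has density
$$\frac{(1+O(1/k))\sqrt k}{\sqrt{2\pi}\,|g|}\Big(1-\frac{u^2}{|g|^2}\Big)^{(k-3)/2}.$$
On $|u|\le2T^2$, this is $1+O(1/T)$ times the standard normal density. Hence $\mathbb E[I\mid g]\ge I_0/4$.

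The vectors $G_\perp\Theta$ and $G_\perp\Theta'$ have correlation $\langle\Theta,\Theta'\rangle$. By (F4) and (6),
$$\mathrm{Var}(I\mid g)\le4\iint_{\text{regular}}|\langle\Theta,\Theta'\rangle|\,d\gamma_b\,d\gamma_b\le\frac{8\sqrt{k+2\ell^2+\ell^4}}k\le16T^{-50}.$$
Chebyshev's inequality gives $I\ge T^{-21}/16$ except with probability $O(T^{-8})$. ∎

### H.2 Following the center

**Lemma H.2.** *Fix $X,G,S,D$, and let $\kappa_j=e^{D/(4t_j)}\mathbf 1\{z_j\in S\}\gamma_0$. Suppose that $|b_0|\le1$, $b_j=2^jb_0$, and $\mathrm{Ov}(\kappa_j,\gamma_{b_j})\ge T^{-22}$ for all $j\le K$. With probability at least $1-2/T$, Search records a candidate in $S$ of price at most $D+\rho^2/T$.*

*Proof.* Call level $j$ *good* if its list contains a point $\tilde b$ within $80\sqrt{\log T}$ of $b_j$. Level $0$ is good. Condition on the history up to a good level $j$. We show that, except with probability $2T^{-2}$, either the required candidate is recorded, or $j<K$ and level $j+1$ is good. A union bound over the $K+1\le T$ levels then proves the lemma.

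*Reachable mass.* Let $\kappa'=\min(\kappa_j,Hq)=Hpq$, and let $M$ be its total mass. We have $q\ge T^{-31}\gamma_{\tilde b}$ and $\int\gamma_{b_j}^2/\gamma_{\tilde b}=e^{|b_j-\tilde b|^2}\le T^{6400}$. By Markov's inequality, the set $\{\gamma_{b_j}>Hq\}$ has $\gamma_{b_j}$-measure at most $T^{-69}$. Hence
$$M\ge\mathrm{Ov}(\kappa',\gamma_{b_j})\ge T^{-22}/2.\tag{7}$$

*The recorded price.* The variable $e^{D/(4t_j)}\hat s$ is at least the average of the $n$ variables $Hp(\theta_l)$. These lie in $[0,H]$ and have mean $M$. Their average is at least $M/2$ except with probability $4H/(nM)\le T^{-2}$. The recorded price is then at most
$$\big(D+4t_j\log(2T^6/M)\big)_+ .$$
If $M\ge2T^6$, this is at most $D$. If $j=K$, it is at most $D+\rho^2/T$, by (7) and $4t_K\le2\rho^2T^{-3}$.

*Renewing the list.* Suppose that $j<K$ and $M<2T^6$. Then $\pi=\kappa'/M$ satisfies $\mathrm{Ov}(\pi,\gamma_{b_j})\ge T^{-29}$. Consider one trial without its caps. It draws $\theta\sim\pi$, followed by $n$ independent samples from the posterior of $\theta$ under $\pi$. By Lemma 3.1, the exact estimator $u$ is within $38\sqrt{\log T}$ of $b_j$ with probability at least $T^{-29}/8$.

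All centers in the current list have norm at most $2^j\le T^2$, and $\pi\le(H/M)q$. Therefore
$$\mathbb E\Big|\frac{\bar\theta-V}{1-\tau}-u\Big|^2\le\frac{4\,\mathbb E_\pi|\theta|^2}n\le\frac{4H(k+T^4)}{Mn}\le T^{-100}.$$

To restore the caps, let $\bar p(\tau,V)=\mathbb E_q[p\mid\tau,V]$. The law of $(\tau,V)$ under the prior $\pi$ has density $H\bar p/M$ with respect to its law under the prior $q$. Thus $\mathbb E[1/\bar p]\le H/M$, and each of the $n+1$ loops has expected length at most $H/M$. Some loop exceeds its cap with probability at most $(n+1)/(MH^3)\le T^{-100}$.

A trial therefore produces an estimate within $40\sqrt{\log T}$ of $b_j$ with probability at least $T^{-29}/16$. Projection cannot increase this distance, since $|b_j|\le2^j$. Doubling gives a point within $80\sqrt{\log T}$ of $b_{j+1}$. All $T^{31}$ trials fail with probability at most $e^{-T^2/16}\le T^{-2}$. ∎

### H.3 Completing the proof

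**Coverage.** The linear program is always feasible, because the anchors have price zero. Consider a candidate $Z$ recorded at level $j$. Given the history before its batch, importance sampling gives
$$\mathbb E[\hat s\,F(X,Z)\mid\text{history}]\le\int F(X,z_j(\theta))\,\gamma_0(d\theta)\qquad(F\ge0).$$
For each fixed $\theta\neq0$, the vector $G\theta/|\theta|$ is standard Gaussian and independent of $X$. Averaging verifies the hypothesis of Lemma 2.2.

Fix a bounded dual pair. Each anchor has at most $T^4$ possible candidates from Search, and $4t_j\le2T\rho^2$. The anchor itself satisfies $\varphi(X)-\psi(X)\le0$. Lemma 2.2 with $B=T^6$ gives, for each anchor,
$$\mathbb E\sum_{\text{candidates }z}\big(\varphi(X)-\psi(z)-\mathrm{price}(z)\big)_+\le2\rho^2/T .$$
This controls any selection among the candidates. The uniformly chosen anchor has law $\mu$, so
$$\int\varphi\,d\mu-\int\psi\,d\nu_{\rm ATS}\le(1-2/T)\rho^2+2\rho^2/T=\rho^2 .$$
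By (F1), $W(\mu,\nu_{\rm ATS})\le\rho$.

**Sub-optimality.** Fix $\nu\in\Pi(\beta,\rho)$. For the analysis, extend each anchor $X$ to an optimal pair $(X,Y)$, independently of all other randomness. Let $\Delta=|X-Y|^2$ and $i=\min(\lfloor Tr(Y)\rfloor,T-1)$.

On the event of Theorem 2.3, let $D$ be the least grid value with $D\ge\Delta$. Apply Lemma H.1 at each level with
$$E=\{\zeta:c_jX+\sigma_j\zeta\in S_i\},\qquad \ell=a_j\sqrt\Delta,\qquad \lambda=e^{D/(4t_j)},$$
and with $e$ the direction of $Y-X$ (any unit vector if $Y=X$). The direction is the same at all levels, so the resulting centers satisfy $b_j=2^jb_0$ and $|b_0|\le1$. Lemma H.2 now applies. With probability at least $1-6/T$, the anchor has a candidate with
$$\text{reward}\ge r(Y)-1/T,\qquad \text{price}\le\min(\Delta,T\rho^2)+2\rho^2/T .$$
Choose such a candidate when it exists, and choose the anchor otherwise. The expected reward of this choice is at least $\int r\,d\nu-7/T$.

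The variable $\min(\Delta,T\rho^2)$ has mean at most $\rho^2$ and variance at most $T\rho^4$. Over the $T^4$ anchors, Chebyshev's inequality bounds the average chosen price by $(1+3/T)\rho^2$ with probability at least $1-1/T$. On that event, moving weight $5/T$ from each chosen candidate to its anchor gives a feasible solution of the linear program. The optimum earns at least as much, so
$$\int r\,d\nu_{\rm ATS}\ge\int r\,d\nu-13/T\ge\int r\,d\nu-\varepsilon .$$

**Computational complexity.** Every loop has length at most a fixed power of $T$. Computing a seed takes $O(dk)$ operations, and the rest of Search takes place in $\mathbb R^k$. The linear program is a fractional multiple-choice knapsack, which is solved by sorting.

All searches can run in parallel, and the proposals for each capped loop can be drawn in advance. Each level then needs two batches of calls, for a total of $2(K+1)$. ∎

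## I Non-adaptive Lower Bound (Proof of Theorem 3.3)

**Two families of verifiers.** Set
$$m=\lfloor c_0\varepsilon^{-1/6}\rfloor,\qquad d=m+2,\qquad \ell=m^{-1/2},\qquad w=\frac{\ell}{32m},$$
where the constant $c_0$ is small enough that $w^4\ge800\varepsilon$. Write $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$.

Give each cube of the grid $\ell\mathbb Z^m$ a label in $\{\pm1\}$, and let $\omega(y)$ be the label of the cube containing $y$. Let $\mathcal W$ be the set of $y$ having some coordinate within $w$ of $\ell\mathbb Z$. Define
$$S_+=\{|u|\ge1\}\cap\{y\in\mathcal W\text{ or }\omega(y)v\ge0\},\qquad S_-=\{|u|\ge1\}\cap\{y\in\mathcal W\text{ or }\omega(y)uv\ge0\}.$$
Both sets have the same Gaussian mass, which does not depend on the labels.

**Their distances differ.** Put $\delta=\min(|v|,\mathrm{dist}(y,\mathcal W))\le1$. Leaving a cube requires crossing $\mathcal W$. In $S_-$, a wrong sign can also be corrected by moving $u$ to the opposite side. Hence, almost everywhere,
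$$\mathrm{dist}^2(x,S_+)=(1-|u|)_+^2+\delta^2\,\mathbf 1\{\omega v<0\},$$
$$\mathrm{dist}^2(x,S_-)=(1-|u|)_+^2+\min(\delta^2,4|u|)\,\mathbf 1\{\omega uv<0\}.$$
Both are at most $2$. The sign of $v$ is uniform given $(u,|v|,y)$, so their means $C_+$ and $C_-$ do not depend on the labels.

A standard normal lies within $2w$ of $\ell\mathbb Z$ with probability at most $8w/\ell=1/(4m)$. It follows that $\mathbb P(\delta\ge w)\ge1/2$. Restricting also to $|u|\le w^2/8$ gives
$$C_+-C_-=\tfrac12\,\mathbb E(\delta^2-4|u|)_+\ge w^4/100\ge8\varepsilon .$$
Set $\rho^2=(C_++C_-)/2$, which is of constant order.

**Every feasible policy loses reward on $S_+$.** If $W(\mu,\nu)\le\rho$, an optimal coupling satisfies
$$\rho^2\ge\mathbb E\big[\mathrm{dist}^2(X,S_+)\mathbf 1\{Y\in S_+\}\big]\ge C_+-2\nu(S_+^c).$$
Therefore $\nu(S_+)\le1-2\varepsilon$.

**A covered policy earns $1$ on $S_-$.** Move $X$ to a nearest point of $S_-$. This changes at most two coordinates. Push each changed coordinate further in the same direction by an independent uniform amount in $[0,\eta]$, where $\eta=\varepsilon/2\le w$. The point stays in $S_-$, and the mean squared displacement is at most $C_-+6\eta\le\rho^2$.

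Given $X$ and the set $I$ of changed coordinates, the displacement has density at most $\eta^{-|I|}$ on $[-2,2]^I$. The resulting law thus satisfies
$$\nu\le\sum_{|I|\le2}\eta^{-|I|}\int_{[-2,2]^I}\gamma_h\,dh .$$
Since $\|d\gamma_h/d\mu\|_{L^2(\mu)}=e^{|h|^2/2}\le e^4$, we get $\int(d\nu/d\mu)^2d\mu=O(d^4\varepsilon^{-4})$. This is at most $\varepsilon^{-5}$ for small $\varepsilon$.

An $(\varepsilon^{-5},\rho,\varepsilon)$-optimal sampler therefore earns at least $1-\varepsilon$ on $S_-$ and at most $1-2\varepsilon$ on $S_+$. This holds for all labels and after any rotation of the sets.

**Fixed proposals cannot distinguish the families.** Choose independent uniform labels and a uniformly random rotation. Say that two proposals *collide* if they lie over the same cube, one with $u\ge1$ and the other with $u\le-1$.

In the rotated coordinates, the difference of two distinct fixed proposals has the direction of a standard Gaussian vector $g$. A collision requires $|g_u|\ge2\sqrt m\max_i|g_{y_i}|$. This has probability at most
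$$\mathbb P(|g_u|\ge2\sqrt m)+\mathbb P\big(\max_i|g_{y_i}|\le1\big)\le3\,(0.69)^m .$$

Suppose that no two of the first $N$ proposals collide. Flip the labels of the cubes in which these proposals include a point with $u\le-1$. This preserves the law of the labels and turns the answers of $S_+$ into those of $S_-$. The two runs can thus be coupled to have the same first $N$ answers. If they stop by then, they return the same queried seed and earn the same reward.

Let $\bar N$ bound the expected number of calls, and take $N=\lceil2\bar N/\varepsilon\rceil$. The gap between the two rewards and Markov's inequality give
$$\varepsilon\le\bar N/N+3N^2(0.69)^m\le\varepsilon/2+3N^2(0.69)^m .$$
Hence $\bar N=\exp(\Omega(m))=\exp(\Omega(\varepsilon^{-1/6}))$. ∎
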